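\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\title{Curvature Floors and Exact Head Counts\\ for Compositional Function Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Tf}{\mathsf{T}}
\newcommand{\Nf}{\mathsf{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Rep}{Rep}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\maketitle

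\begin{abstract}
We determine how many linear feature maps it takes to overcome curvature. Hammond showed that on a tube of radius $\tau$ around a sphere, a model $g(Ax+\Delta h(x))$ with a small correction $\Delta h$ has an approximation floor of order $\tau$. We consider sums of $J$ such models, or heads, on a patch of a generic $k$-manifold in $\R^d$. Each head has $k$ features and an outer function bounded in the Sobolev norm of the target. For every $J$, given enough smoothness, we find the exact order of the floor in $\tau$. The answer is topological. Let $k\#m$ be the least $n$ for which a nonsingular bilinear map $\R^k\times\R^m\to\R^n$ exists. If one set of features must serve all targets, the floor has order $\tau$ as long as $J\le k\#(d-k)$, even with a small correction budget that does not shrink with $\tau$. One more head lowers it to $O(\tau^2)$ with no correction at all. In particular, $k+1$ heads suffice for $k$-manifolds in $\R^{2k}$ exactly when $k=1,2,4$ or $8$. If the features may be tuned to a fixed scalar target, a case Hammond left open, the threshold is obtained by replacing $k$ with $\min(k,3)$ in the first argument of $\#$. On the sphere $S^k$ with $k\ge3$, a generic Sobolev target defeats three heads and no target defeats four, whereas a shared representation needs $k+1$.
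\end{abstract}

\section{Introduction}

Suppose that inputs fill a thin tube around a $k$-dimensional manifold $M\subset\R^d$ and that the target is constant along the normal fibers. If $M$ is flat, the target is a function of $k$ linear features. If $M$ is curved, the fibers turn, and linear features cannot follow them. Hammond \cite{hammond} quantified this for the models $g(Ax+\Delta h(x))$, $A\in\R^{k\times d}$, with $g$ in a Sobolev ball. On a unit patch of a sphere of curvature $\kappa$, with tube radius $\tau$, every feature map with $\norm{\Delta h}\ll\kappa\tau$ has $L^2$ error $\gtrsim\kappa\tau$ on some target. A large enough correction removes this floor, but it adds a $d$-dimensional term to the entropy of the class.

There is a cheaper way to enlarge the model. Take a sum of $J$ copies,
\begin{equation}\label{eq:model}
F(x)=\sum_{j=1}^J g_j\bigl(A_jx+\Delta h_j(x)\bigr),\qquad A_j\in\R^{k\times d},
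\end{equation}
which we call \emph{heads}. With zero corrections, this class has the same $k$-dimensional entropy exponent as a single linear head. We therefore ask:

\begin{quote}
\emph{How many heads does the curvature floor survive, and how fast does it fall after that?}
\end{quote}

Counting unknown functions suggests an answer. To match the target to first order along $M$, one must match its values and its $d-k$ normal derivatives. Each head supplies one function on $M$, so $d-k+1$ heads should suffice. This count is wrong in general. The matching conditions are differential equations, and their solutions stay in a Sobolev ball for all targets only if the system is elliptic. Ellipticity requires a bilinear map without zero divisors, and topology restricts the dimensions in which such maps exist. Table~\ref{tab:counts} shows the true counts in some examples.

\begin{table}[h]
\centering
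\begin{tabular}{lccc}
\toprule
Manifold & Naive count & One fixed target & All targets\\
 & $1+(d-k)$ & $1+\min(k,3)\#(d-k)$ & $1+k\#(d-k)$\\
\midrule
sphere $S^k\subset\R^{k+1}$ & $2$ & $1+\min(k,3)$ & $k+1$\\
generic, $k=2$, $d=4$ & $3$ & $3$ & $3$\\
generic, $k=3$, $d=6$ & $4$ & $5$ & $5$\\
generic, $k=7$, $d=16$ & $10$ & $12$ & $16$\\
generic, $k=8$, $d=16$ & $9$ & $9$ & $9$\\
generic, $k=9$, $d=16$ & $8$ & $9$ & $16$\\
\bottomrule
\end{tabular}
\caption{The last two columns give the least number of heads that achieves error $O(\tau^2)$. With one head fewer, the error has order $\tau$.}
\label{tab:counts}
\end{table}

\paragraph{Why this matters.}
The floor is the evidence in \cite{hammond} that curved data require nonlinear features. Our results mark the limit of that conclusion. The floor persists for many heads, in every codimension, and for correction budgets much larger than $\kappa\tau$. Beyond an exact threshold, linear features lower it by any prescribed power of $\tau$ that the smoothness allows.

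\paragraph{Contributions.}
\begin{itemize}
\item We determine the order of the floor when the features are shared by all targets (Theorem~\ref{thm:rep}). On $S^k$ it is $\tau^{\max(1,\,J-k+1)}$.
\item We determine the number of heads that removes the first-order floor when the features are chosen after the target (Theorem~\ref{thm:fix}). For one head on a sphere we give a criterion for a floor, and we show that rotation of the level sets is not enough (Remark~\ref{rem:rotation}).
\item We deduce a risk bound for a prior with linear features and no ambient term (Corollary~\ref{cor:risk}).
\end{itemize}

\paragraph{Relation to prior work.}
The closest results are \cite[Theorems~3 and~5]{hammond}, which treat one head on a sphere, and a fixed target only when $k=1$. Sums of linear heads are multivariate ridge functions. Their approximation rate on a ball, as $J\to\infty$ and with unconstrained outer functions, was found by Geuchen et al.\ \cite{geuchen}. Here $J$ is fixed, the domain shrinks to a manifold, and the outer functions are bounded. The last constraint is what produces the topological thresholds.

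\section{Multi-head compositional priors}

Fix $1\le k<d$ and an integer $s>k/2+1$. Put $m=d-k$ and write $x=(z,w)\in\R^k\times\R^m$. Let $\Ball_r$ be the open ball of radius $r$ about $0$ in $\R^k$, and let $U=\Ball_{1/2}$. We write $H^s=W^{s,2}(\R^k)$, with $\norm g_{H^s}^2=\sum_{|\alpha|\le s}\norm{\partial^\alpha g}_{L^2}^2$.

\begin{assumption}[Patch]\label{ass:patch}
The manifold $M$ is the image of $\varphi(u)=(u,\psi(u))$, where $\psi\in C^\infty(\overline{\Ball}_2;\R^m)$ and $\norm\psi_{C^{2s+1}}\le\kappa$. Here $0<\kappa\le c_0$ for a small constant $c_0=c_0(d,k,s)$.
\end{assumption}

This assumption is in force throughout. For $0<\tau\le1/4$, let $P_\tau$ be the uniform distribution on the tube
\[
T_\tau=\{\varphi(u)+v:\ u\in U,\ v\perp T_{\varphi(u)}M,\ |v|\le\tau\}.
\]
For $|z|,|w|\le1$ the function $u\mapsto|x-\varphi(u)|^2$ is strictly convex. Its minimizer $u(x)$ is the fixed point of a contraction,
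\begin{equation}\label{eq:foot}
u=z+D\psi(u)^\top\bigl(w-\psi(u)\bigr),
\end{equation}
and is smooth in $x$. Since $|u(x)-z|\le\operatorname{dist}(x,M)\le|w-\psi(z)|$ and $\psi$ is $1$-Lipschitz,
\begin{equation}\label{eq:slab}
\{|z|<\tfrac12-\tau,\ |w-\psi(z)|\le\tau\}\subset T_\tau\subset\{|z|<1,\ |w-\psi(z)|\le2\tau\}.
\end{equation}
In particular $T_\tau$ has volume $\asymp\tau^m$. The \emph{target} associated with $f_0\in H^s$ is $f(x)=f_0(u(x))$.

\begin{definition}[The class and its two floors]
Let $\F^J_{B,\eps}$ consist of the functions \eqref{eq:model} with
\[
\norm{A_j}_F\le B,\qquad \norm{g_j}_{H^s}\le B,\qquad \norm{\Delta h_j}_{W^{s_h,2}(\R^d)}\le\eps,
\]
where $s_h>d/2$. With infima taken under these constraints, the \emph{representation floor} and the \emph{fixed-target floor} are
\begin{align*}
\Rep_J(\tau)&=\inf_{(A_j,\Delta h_j)}\ \sup_{\norm{f_0}_{H^s}\le1}\ \inf_{(g_j)}\ \norm{F-f}_{L^2(P_\tau)},\\
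\Fix_J(f_0,\tau)&=\inf_{F\in\F^J_{B,\eps}}\norm{F-f}_{L^2(P_\tau)}.
\end{align*}
\end{definition}

For $J=1$ this is the class of \cite{hammond}, and $\Rep_1$ has the order of quantifiers of Theorem~5 there. The upper bounds below hold for every patch. The lower bounds need tangent planes that vary enough.

\begin{definition}[Fully curved patch]
The patch is \emph{fully curved} if no nonzero polynomial on $\R^{m\times k}$ vanishes on the set of slopes $D\psi(U)$.
\end{definition}

A hypersurface whose Hessian is invertible somewhere in $U$ is fully curved, because $D\psi(U)$ then has interior. This includes spheres. In any codimension the property is generic in the sense of Baire. Indeed, for each degree, lying on no hypersurface of that degree is an open condition, and it can be achieved by perturbing the slopes at finitely many points.

\section{Resolving families and head counts}

Let $b\in\R^{m\times k}$. In the head $g(z+b^\top w)$, a wave of frequency $\xi$ in $z$ must have frequency $b\xi$ in $w$. So at each $\xi$, the $J$ heads offer $J$ normal frequencies. These can reproduce every Taylor polynomial of degree $q$ in $w$ exactly when they lie on no hypersurface of degree $q$.

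\begin{definition}[Resolving family]
Matrices $b_1,\dots,b_J\in\R^{m\times r}$ are \emph{$q$-resolving} if, for every $\xi\in\R^r\setminus\{0\}$, no nonzero polynomial of degree at most $q$ on $\R^m$ vanishes at all of $b_1\xi,\dots,b_J\xi$. The least possible $J$ is denoted $N_q(r,m)$.
\end{definition}

Thus $N_0=1$. A bilinear map is \emph{nonsingular} if it vanishes only when one of its arguments does. Let $r\#m$ be the least $n$ that admits a nonsingular bilinear map $\R^r\times\R^m\to\R^n$. Let $\rho(m)=8a+2^e$ be the Radon--Hurwitz number, where $m=2^{4a+e}\cdot(\text{odd})$ and $0\le e\le3$. We use three classical facts; see \cite{shapiro}.
\begin{enumerate}
\item[(F1)] (Hurwitz, Radon.) If $r\le\rho(m)$, there is a linear map $O:\R^r\to\R^{m\times m}$ with $O(\xi)^\top O(\xi)=|\xi|^2I$.
\item[(F2)] (Adams \cite{adams}.) We have $r\#m=m$ if and only if $r\le\rho(m)$. In particular, $k\#k=k$ if and only if $k\in\{1,2,4,8\}$, a case due to Bott, Milnor and Kervaire.
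\item[(F3)] (Stiefel, Hopf \cite{hopf}.) If $r\#m\le n$, then $\binom ni$ is even for $n-m<i<r$.
\end{enumerate}

\begin{proposition}[Head counts]\label{prop:counts}
Let $q\ge1$.
\begin{enumerate}
\item[(i)] $N_1(r,m)=1+r\#m$.
\item[(ii)] $\binom{m+q}{q}\le N_q(r,m)\le\binom{m+q}{q}+r-1$.
\item[(iii)] The lower bound in (ii) is attained if $r\le\rho(m)$. The upper bound is attained if $m=1$, so that $N_q(r,1)=q+r$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The points $b_j\xi$ lie on a hyperplane with normal $\nu\ne0$ exactly when $\nu^\top(b_j-b_J)\xi=0$ for all $j<J$. These $J-1$ expressions are the components of an arbitrary bilinear map of $(\xi,\nu)$.

(ii) The polynomials of degree at most $q$ form a space of dimension $n=\binom{m+q}q$, which gives the lower bound. For a unit vector $\xi$ and a polynomial $Q$ of unit norm, the families with $Q(b_j\xi)=0$ for all $j$ form an algebraic set of codimension at least $J$. The pairs $(\xi,Q)$ depend on $r+n-2$ parameters. So the non-resolving families form a semialgebraic set of positive codimension when $J\ge n+r-1$.

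(iii) Choose $n$ points $\eta_j$ on no hypersurface of degree $q$, and define $b_j\xi=O(\xi)\eta_j$ using (F1). This family is resolving because $O(\xi)$ is invertible. Now let $m=1$ and $J\le q+r-1$. Some $\xi\ne0$ makes the first $\min(J,r)$ of the numbers $b_j\xi$ equal. At most $q$ distinct numbers remain, and they are roots of a polynomial of degree $q$.
\end{proof}

Multiplication by complex numbers, quaternions and polynomials, together with (F3), gives
\begin{equation}\label{eq:small}
1\#m=m,\qquad 2\#m=2\lceil m/2\rceil,\qquad 3\#m=\min\bigl(m+2,\ 4\lceil m/4\rceil\bigr).
\end{equation}
Also $7\#9=9\#7=15$, since $\binom{14}{6}$ is odd. These values and (F2) give the numbers in Table~\ref{tab:counts}.

\section{Linear heads replace the correction}

\begin{proposition}[Approximation without correction]\label{prop:upper}
There are constants $B_0,C$, depending only on $d,k,s$, with the following property. Let $0\le q\le s-1$, let $r=k$ or $r=\min(k,2q+1)$, and let $J\ge N_q(r,m)$. For every $f_0$ with $\norm{f_0}_{H^s}\le1$ there is $F\in\F^J_{B_0,0}$ such that
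\[
\norm{F-f}_{L^2(P_\tau)}\le C(\kappa\tau)^{q+1}\qquad\text{for all }0<\tau\le\tfrac14.
\]
If $r=k$, the matrices $A_j$ do not depend on $f_0$, and they depend on $\psi$ only through $\kappa$.
\end{proposition}

\begin{proof}[Proof outline; details in Appendix~\ref{app:upper}]
Take $A_jx=z+\kappa Vb_j^\top w$, where $(b_j)$ is resolving and $V\in\R^{k\times r}$ has orthonormal columns. Matching Taylor polynomials along $M$ is a linear differential system for the outer functions. For $r=k$ it is a small perturbation of a constant-coefficient system with surjective symbol, so it can be solved without loss of derivatives. For $r<k$, the solution amplifies frequency $\xi$ by at most a constant times $(|\xi|/|V^\top\xi|)^q$. For a random $V$ this factor has bounded second moment once $r>2q$, so each target has a good $V$.
\end{proof}

\begin{remark}[The simplest case]
For a hypersurface and $q=1$, take $b_j=e_j^\top$ for $j\le k$ and $b_{k+1}=0$. The last head matches the values of the target. To leading order, the others must solve a divergence equation $\partial_1g_1+\dots+\partial_kg_k=v$, where $v\in H^{s-1}$ is the rescaled $w$-derivative of the target. All $k$ terms are needed to gain a derivative for every $v$. For one given $v$, three well-chosen directions are enough.
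\end{remark}

\section{The matching floors}\label{sec:lower}

\paragraph{Setting.}
Fix an order $q\ge1$ with
\begin{equation}\label{eq:smooth}
s>k/2+q,\qquad s_h>d/2+q.
\end{equation}
Then every bounded sequence in $H^s$ has a subsequence that converges weakly in $H^s$ and in $C^q$ on compact sets. Write $A=(A_j)$ and $g=(g_j)$. We say that $(A,g)$ \emph{matches} $f_0$ if $\sum_jg_j(A_jx)-f(x)$ and its derivatives of order at most $q$ vanish on $\varphi(U)$.

\begin{lemma}[Small error forces matching]\label{lem:compact}
Let $\tau_n\to0$ and $\eps_n\to0$. Suppose that $F_n\in\F^J_{B,\eps_n}$ has matrices $A^n\to A$, and that $\norm{F_n-f}_{L^2(P_{\tau_n})}=o(\tau_n^q)$. Then $(A,g)$ matches $f_0$ for some $g$ with $\norm{g_j}_{H^s}\le B$.
\end{lemma}

\begin{proof}
Along a subsequence the outer functions converge, weakly and locally in $C^q$, to functions $g_j$ of norm at most $B$. The corrections tend to zero in $C^q$. Hence $E_n=F_n-f$ converges in $C^q$ on $\{|z|,|w|\le1\}$ to $E=\sum_jg_j(A_jx)-f$. Uniformly in $z\in U$ and $|t|\le1$,
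\[
E_n(z,\psi(z)+\tau_nt)=\sum_{|\beta|\le q}\frac{\tau_n^{|\beta|}t^\beta}{\beta!}\,\partial_w^\beta E_n(\varphi(z))+o(\tau_n^q).
\]
Fix $\varrho<1/2$. By \eqref{eq:slab}, the left side is $o(\tau_n^q)$ in $L^2(\{|z|<\varrho,\ |t|\le1\})$. All norms on polynomials of degree at most $q$ in $t$ are equivalent. So $(\partial_w^\beta E_n)\circ\varphi$ is $o(\tau_n^{q-|\beta|})$ in $L^2(\Ball_\varrho)$, and $\partial_w^\beta E=0$ on $\varphi(U)$ for $|\beta|\le q$. Differentiating these identities along $M$ shows that the other derivatives of order at most $q$ vanish too.
\end{proof}

For a slope $Z\in\R^{m\times k}$, define tangent and normal frames
\[
\Tf(Z)=\begin{pmatrix}I_k\\ Z\end{pmatrix},\qquad \Nf(Z)=\begin{pmatrix}-Z^\top\\ I_m\end{pmatrix}.
\]
The target is constant along $\nu\mapsto\varphi(u)+\Nf(D\psi(u))\nu$ for small $\nu$. If $(A,g)$ matches $f_0$, differentiation in $\nu$ gives
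\begin{equation}\label{eq:jets}
\sum_j\bigl[(C_j(u)\nabla)^\beta g_j\bigr]\bigl(A_j\varphi(u)\bigr)=\mathbf 1_{\beta=0}\,f_0(u),\qquad u\in U,\quad|\beta|\le q.
\end{equation}
Here $C_j(u)=(A_j\Nf(D\psi(u)))^\top$, and $\nabla$ acts on $g_j$ only.

Call head $j$ \emph{regular} at $Z$ if $S_j=A_j\Tf(Z)$ is invertible, and \emph{singular} otherwise. For a regular head put $b_j(Z)=(S_j^{-1}A_j\Nf(Z))^\top\in\R^{m\times k}$. For $\xi\neq0$ define
\[
\Lambda_{A,Z}(\xi)=\min\Bigl\{\sum_{j\text{ regular}}Q\bigl(b_j(Z)\xi\bigr)^2:\ Q\text{ a real polynomial},\ \deg Q\le q,\ Q(0)=1\Bigr\}.
\]
This is the Christoffel function at $0$ of the available normal frequencies. It is small when the normal frequency $0$ of the target is hard to synthesize. As a function of $\xi$ it is upper semicontinuous and homogeneous of degree zero.

A family that is not resolving fails to reproduce \emph{some} Taylor polynomial. The next lemma shows that on a fully curved patch it fails on the one that the target needs.

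\begin{lemma}[Tilting lemma]\label{lem:tilt}
Let $M$ be fully curved, $1\le r\le k$ and $J<N_q(r,m)$. For every $A$ there is a nonempty open set $U_A\subset U$ such that, for all $u\in U_A$,
\begin{enumerate}
\item[(i)] $\Lambda_{A,D\psi(u)}$ has a zero;
\item[(ii)] if $r\le3$, then $1/\Lambda_{A,D\psi(u)}$ has infinite integral over the sphere $S^{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: zeros in geometric terms.} Given $Z$ and $\xi\ne0$, let $H=\Tf(Z)\,\xi^\perp$, a $(k-1)$-dimensional subspace of $\R^d$. Then $H^\perp=\{\zeta:\Tf(Z)^\top\zeta\in\R\xi\}$ has linear coordinates $(t,\eta)\in\R\times\R^m$, given by $\Tf(Z)^\top\zeta=t\xi$ and $\Nf(Z)^\top\zeta=\eta$. For a regular head, $H^\perp\cap\ran A_j^\top$ is the line spanned by $A_j^\top S_j^{-\top}\xi$, a vector with coordinates $(1,b_j(Z)\xi)$. The line $H^\perp\cap\ran\Tf(Z)$ is spanned by $(1,0)$.

Homogenizing $Q$ gives the following criterion. We have $\Lambda_{A,Z}(\xi)=0$ if and only if some form of degree $q$ on $H^\perp$ vanishes on the lines $H^\perp\cap\ran A_j^\top$ of the regular heads, but not on the line $H^\perp\cap\ran\Tf(Z)$.

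\emph{Step 2: tilting the tangent plane.} Let $\mathcal Z$ be the set of $(Z,V)\in\R^{m\times k}\times\R^{k\times r}$ for which $\Lambda_{A,Z}$ has a zero in $\ran V\setminus\{0\}$. We claim that $\mathcal Z$ is dense.

It suffices to approximate pairs in which $V$ has rank $r$ and every $A_j$ of rank $k$ is regular at $Z$, since such pairs are dense. Matrices of lower rank are never regular, so the set of regular heads is constant near $Z$. The matrices $b_j(Z)V$ are too few to be resolving. Hence there are $\xi\in\ran V\setminus\{0\}$ and a nonzero form of degree $q$ on the corresponding $H^\perp$ that vanishes on the lines of the regular heads.

Choose a line $L\subset H^\perp$ on which this form does not vanish, arbitrarily close to $H^\perp\cap\ran\Tf(Z)$. Then $H\oplus L=\ran\Tf(Z')$ with $Z'$ close to $Z$, and $\Tf(Z')\,\xi^\perp=H$. Passing from $Z$ to $Z'$ leaves $H^\perp$ and the lines of the heads unchanged, and it replaces the tangent line by $L$. By Step~1, $\Lambda_{A,Z'}(\xi)=0$. This proves the claim.

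\emph{Step 3: slopes of $M$.} By the Tarski--Seidenberg theorem \cite{bcr}, $\mathcal Z$ is described by the signs of finitely many nonzero polynomials. Let $\Pi(Z,V)$ be their product. Membership in $\mathcal Z$ is locally constant on $\{\Pi\ne0\}$, so density gives $\{\Pi\ne0\}\subset\mathcal Z$. Let $\Pi_0(Z)$ be a nonzero coefficient of $\Pi$ as a polynomial in $V$, and set $U_A=\{u\in U:\Pi_0(D\psi(u))\ne0\}$. This set is nonempty because $M$ is fully curved. For $u\in U_A$ we have $(D\psi(u),V)\in\mathcal Z$ for almost every $V$, which proves (i).

\emph{Step 4: divergence.} Write $\Lambda=\Lambda_{A,D\psi(u)}$. If $\Lambda(\xi_0)=0$, using the same $Q$ at nearby points gives $\Lambda(\xi)=O(|\xi-\xi_0|^2)$. An inverse square singularity is not integrable in dimension at most two. So for $r\le3$ and almost every $V$,
\[
\int_{S^{r-1}}\frac{d\theta}{\Lambda(V\theta)}=\infty,
\]
where $S^0$ carries counting measure. Average over a standard Gaussian matrix $V$. For each $\theta$ the direction of $V\theta$ is uniform on $S^{k-1}$, so Tonelli's theorem gives (ii).
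\end{proof}

\begin{theorem}[The representation floor]\label{thm:rep}
Let $M$ be fully curved and $J\ge1$. Let $q$ be the least integer with $N_q(k,d-k)>J$, and assume \eqref{eq:smooth}. For every $B\ge B_0$ there are $c,\eps_0,\tau_0>0$ such that
\[
c\,\tau^q\ \le\ \Rep_J(\tau)\ \le\ C(\kappa\tau)^q\qquad\text{for all }\tau\le\tau_0,\ \eps\le\eps_0.
\]
For each $\sigma\in[0,1/2)$, the lower bound remains true, with constants depending on $\sigma$, if the supremum is restricted to targets with H\"older norm $\norm{f_0}_{C^{s+\sigma}}\le1$.
\end{theorem}

By Proposition~\ref{prop:counts}, $q=1$ exactly when $J\le k\#(d-k)$. On a sphere, $q=\max(1,J-k+1)$.

\begin{proof}[Proof outline; details in Appendix~\ref{app:rep}]
The upper bound is Proposition~\ref{prop:upper} at order $q-1$ with $r=k$. If the lower bound fails, Lemma~\ref{lem:compact} gives one $A$ that matches all targets with bounded outer functions. We build a target from wave packets of frequency $\lambda$ and width $\lambda^{-1/2}$, aimed at the zeros given by Lemma~\ref{lem:tilt}(i). Matching it would force the outer functions to be larger by a factor of almost $\lambda^{1/2}$.
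\end{proof}

\begin{theorem}[The floor for a fixed scalar target]\label{thm:fix}
Let $q\ge1$ satisfy \eqref{eq:smooth}.
\begin{enumerate}
\item[(a)] If $J\ge N_q(\min(k,2q+1),d-k)$ and $B\ge B_0$, then $\Fix_J(f_0,\tau)\le C(\kappa\tau)^{q+1}$ for all $\norm{f_0}_{H^s}\le1$, even with $\eps=0$.
\item[(b)] If $J<N_q(\min(k,3),d-k)$ and $M$ is fully curved, then every $f_0$ in a dense $G_\delta$ subset of $H^s$ has the following property. For every $B$ there are $c,\eps_0,\tau_0>0$ such that $\Fix_J(f_0,\tau)\ge c\,\tau^q$ for all $\tau\le\tau_0$ and $\eps\le\eps_0$.
\end{enumerate}
In particular, the number of heads needed to remove the floor of order $\tau$ is exactly $1+\min(k,3)\#(d-k)$, which is given explicitly by \eqref{eq:small}.
\end{theorem}

\begin{proof}[Proof outline; details in Appendix~\ref{app:fix}]
Part (a) is Proposition~\ref{prop:upper}. For (b), we show that the targets that can be matched with budget $B$ form a closed set with empty interior. Add tiny radial bumps to a target at more and more points. A radial bump contains all frequency directions, so tuning $A$ cannot avoid the bad ones. A blow-up argument bounds the squared cost of matching such a bump from below by a multiple of $\int_{S^{k-1}}1/\Lambda$. This is infinite by Lemma~\ref{lem:tilt}(ii).
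\end{proof}

\begin{remark}[One head and rotating level sets]\label{rem:rotation}
Let $M$ be a spherical cap and $J=q=1$. Then \emph{every} target has a floor of order $\tau$ unless $\partial_ef\equiv0$ on the tube for some fixed $e\in\R^d\setminus\{0\}$. Indeed, if the floor fails, Lemma~\ref{lem:compact} gives $\partial_ef=0$ on $\varphi(U)$ for $e\in\ker A_1$. This extends to the tube because $f$ is homogeneous of degree zero about the center of the sphere.

It was suggested in \cite[Section~6]{hammond} that a target should have a floor when the direction of its level sets rotates across the chart. Rotation alone is not enough. On the sphere in $\R^3$ with center $(0,0,R)$ and large radius $R$, consider
\[
f(z,w)=\frac{z_1}{z_2+2-2w/R}.
\]
This function is constant on normal fibers. On the tube it is a smooth function of two linear features, so one head represents it exactly. Yet as $R\to\infty$ its level curves tend to the lines through $(0,-2)$, whose direction turns at a rate of order one.
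\end{remark}

\section{From floors to sample complexity}

Let $(x_i,Y_i)_{i\le n}$ be i.i.d., with $x_i\sim P_\tau$, bounded responses, and $\E[Y_i\mid x_i]=f(x_i)$, where $\norm{f_0}_{H^s}\le1$. Let $\hat f$ minimize the empirical squared loss over a minimal internal $\delta$-net $\mathcal G$ of $\F^J_{B_0,0}$. We take $\delta=n^{-s/(2s+k)}$ and use the sup norm on $\{|x|\le2\}$, so the estimator does not depend on $M$.

\begin{corollary}[Risk with linear features]\label{cor:risk}
If $q\le s-1$ and $J=N_q(\min(k,2q+1),d-k)$, then with probability at least $1-\eta$,
\[
\norm{\hat f-f}_{L^2(P_\tau)}^2\lesssim n^{-\frac{2s}{2s+k}}+(\kappa\tau)^{2q+2}+\frac{\log(2/\eta)}n .
\]
The constant depends only on $d,k,s$ and the bound on the responses.
\end{corollary}

\begin{proof}
One linear head has sup-norm entropy $O(\log(1/\delta)+\delta^{-k/s})$ \cite[Corollary~4]{hammond}. Covering each head at accuracy $\delta/(2J)$ gives $\log|\mathcal G|\lesssim\delta^{-k/s}$. Bernstein's inequality gives the standard bound
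\[
\norm{\hat f-f}_{L^2(P_\tau)}^2\le2\min_{F\in\mathcal G}\norm{F-f}_{L^2(P_\tau)}^2+\frac{C\log(2|\mathcal G|/\eta)}n
\]
with probability at least $1-\eta$; see the proof of \cite[Lemma~4]{hammond}. By Proposition~\ref{prop:upper}, the minimum is at most $(\delta+C(\kappa\tau)^{q+1})^2$.
\end{proof}

On a sphere of any dimension, four heads therefore give the intrinsic rate plus $(\kappa\tau)^4$. For $k\ge3$, a generic target, and small $\tau$ and $\eps$, every estimator with values in $\F^3_{B,\eps}$ has squared error $\gtrsim\tau^2$ at every sample size.

\section{Related work}

\paragraph{Ridge functions.}
Sums of functions of linear features go back to projection pursuit \cite{friedman,diaconis}. Lin and Pinkus \cite{lin} characterized their density through forms that vanish on the row spaces of the $A_j$. Step~1 of Lemma~\ref{lem:tilt} is a version of that criterion at a single tangential frequency. On a ball, the optimal error for $s$-smooth targets is $J^{-s/(d-k)}$ \cite{maiorov,geuchen}. The count $\binom{m+q}{q}$ appears in \cite{geuchen} as a number of heads that represents all polynomials of degree $q$.

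\paragraph{Targets that factor through a projection.}
Cloninger and Klock \cite{cloninger} approximate such targets by deep networks. Wu and Maggioni \cite{wu} estimate them at intrinsic rates in tubes of fixed radius, using estimated tangent spaces. These methods build nonlinear features, so our floors do not apply to them. Corollary~\ref{cor:risk} describes what a prior with linear features achieves, and we do not claim it as a new minimax rate.

\paragraph{Elliptic systems and bilinear maps.}
The analytic tools are classical. Systems whose equations have different orders are treated in \cite{douglis}, and linear spaces of invertible matrices, which are the symbols of first-order elliptic systems, in \cite{alp}. The wave packets of Appendix~\ref{app:rep} follow H\"ormander's proof that a non-elliptic operator loses at least half a derivative \cite{hormander}. Averaging an inverse power of $|V^\top\xi|$ over projections is Kaufman's device \cite{kaufman}. We prove nothing new about the numbers $r\#m$.

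\section{Conclusion}

On a fully curved patch, the curvature floor of order $\tau$ holds for up to $k\#(d-k)$ heads when the features are shared. It holds for up to $\min(k,3)\#(d-k)$ heads when they are tuned to one generic target. In both cases one more head removes it, with no correction and no change in the entropy exponent.

\section*{Limitations}

The results concern a single patch of small curvature. The lower bounds use compactness, so their constants are not explicit and depend on $M$ and $B$. In contrast, \cite{hammond} tracks the curvature in its one-head bound and needs only $s_h>d/2$.

The excess of $N_q$ over $\binom{m+q}q$ comes from requiring the outer functions to be nearly as smooth as the target. For shared features it persists for a smoothness gap below $1/2$. It disappears for targets in $H^{s+q}$ (Remark~\ref{rem:smoother}), and we do not treat intermediate gaps. For fixed targets, the two parts of Theorem~\ref{thm:fix} agree when $q=1$, $k\le3$ or $k\le\rho(d-k)$, but can differ otherwise. Finally, no closed formula for $k\#m$ is known in general.

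\appendix

\section{Details for Proposition \ref{prop:upper}}\label{app:upper}

Surplus heads can be set to zero, so let $J=N_q(r,m)$. Fix a $q$-resolving family $b_1,\dots,b_J\in\R^{m\times r}$. Constants in this appendix depend only on $d,k,s$.

\paragraph{Step 0: rescaling.}
Put $y=\kappa w$, $\psi_0=\psi/\kappa$ and $\chi=\kappa\psi$. The manifold becomes $\{y=\chi(z)\}$, with $\norm\chi_{C^{2s+1}}\le\kappa^2$, and \eqref{eq:foot} becomes
\[
u=z+D\psi_0(u)^\top\bigl(y-\chi(u)\bigr).
\]
For $|z|\le1$ and $|y|\le\kappa$, the $u$-derivative of the right side is $O(\kappa)$. By the implicit function theorem, the derivatives of $u(z,y)$ of order at most $2s$ are bounded by $C$, and $D_zu=I+O(\kappa)$. Also $u(z,\chi(z))=z$. For $|\beta|\le q$ the chain rule gives
\[
v_\beta(z):=(\partial_y^\beta f)(z,\chi(z))=\sum_{|\alpha|\le|\beta|}a_{\alpha\beta}(z)\,\partial^\alpha f_0(z),\qquad \norm{a_{\alpha\beta}}_{C^s(\overline\Ball_1)}\le C.
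\]
For non-smooth $f_0$ the sum defines $v_\beta$. Extend $v_\beta$ from $\Ball_1$ to $\R^k$ so that $\norm{v_\beta}_{H^{s-|\beta|}}\le C$.

\paragraph{Step 1: the matching system.}
Let $V\in\R^{k\times r}$ have orthonormal columns, and write $\partial'=V^\top\nabla$. Define
\[
A_jx=z+Vb_j^\top y,\qquad \Phi_j(z)=z+Vb_j^\top\chi(z),\qquad G_j=g_j\circ\Phi_j .
\]
Since $D\Phi_j\,V=V(I_r+b_j^\top D\chi\,V)$, we have $(b_j\partial'g)\circ\Phi_j=X_j(g\circ\Phi_j)$ for every $g$, where
\[
X_j=b_j\,(I_r+b_j^\top D\chi\,V)^{-\top}\partial'
\]
is an $m$-tuple of commuting vector fields. So the $y$-derivatives of $F=\sum_jg_j(A_jx)$ agree with those of $f$ along the manifold, up to order $q$, when
\begin{equation}\label{eq:system}
(LG)_\beta:=\sum_jX_j^\beta G_j=v_\beta\quad\text{on }\Ball_1,\qquad|\beta|\le q.
\end{equation}

\paragraph{Step 2: solving the system.}
Let $\mathcal Y_\ell$ be the Banach space of distributions on $\Ball_1$ of the form $\sum_{|\alpha|=\ell}(\partial')^\alpha K_\alpha$ with $K_\alpha\in H^s$, under the quotient norm. Every $K\in H^s$ equals $\partial'_1K'$ on $\Ball_1$ for some $K'$ with $\norm{K'}_{H^s}\le C\norm K_{H^s}$. To see this, cut off $K$, integrate along the first column of $V$, and cut off again. Hence $\mathcal Y_{\ell-1}\subset\mathcal Y_\ell$, with norm at most $C$. Put $\mathcal Y=\prod_{|\beta|\le q}\mathcal Y_{|\beta|}$.

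Consider first the bounded operator $L_0:(H^s)^J\to\mathcal Y$ given by $(L_0G)_\beta=\sum_j(b_j\partial')^\beta G_j$. Since the family is resolving, the matrix $W(\omega)=((b_j\omega)^\beta)_{\beta,j}$ has full row rank for every $\omega\in S^{r-1}$. Its right inverse $R=W^\top(WW^\top)^{-1}$ is continuous on the sphere, and so bounded. Given data $\bigl(\sum_{|\alpha|=|\beta|}(\partial')^\alpha K_{\beta\alpha}\bigr)_\beta$, set
\[
\widehat G_j(\xi)=\sum_{|\beta|\le q}R_{j\beta}(\omega)\sum_{|\alpha|=|\beta|}\omega^\alpha\widehat K_{\beta\alpha}(\xi),\qquad \omega=\frac{V^\top\xi}{|V^\top\xi|}.
\]
Then $\sum_j(\ii b_jV^\top\xi)^\beta\widehat G_j=\sum_\alpha(\ii V^\top\xi)^\alpha\widehat K_{\beta\alpha}$, and the multipliers defining $G$ are bounded. Taking real parts, we see that every $v\in\mathcal Y$ equals $L_0G$ for some $G$ with $\norm G_{H^s}\le C\norm v_{\mathcal Y}$.

By the Leibniz rule,
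\[
X_j^\beta G_j-(b_j\partial')^\beta G_j=\sum_{|\alpha|\le|\beta|}(\partial')^\alpha(e_{j\beta\alpha}G_j),\qquad\norm{e_{j\beta\alpha}}_{C^s(\overline\Ball_2)}\le C\kappa^2,
\]
because each coefficient involves at most $q$ derivatives of $D\chi$. Cutting off the coefficients outside $\Ball_1$ gives $\norm{L-L_0}\le C\kappa^2$. For small $c_0$, the solution of $L_0G=v$ above therefore satisfies $\norm{v-LG}_{\mathcal Y}\le\frac12\norm v_{\mathcal Y}$. Iterating on the residual and summing, we solve \eqref{eq:system} with $\norm G_{H^s}\le C\norm v_{\mathcal Y}$. No constant depends on $V$.

\paragraph{Step 3: the choice of $V$.}
Let $\ell=|\beta|$ and $\xi'=V^\top\xi$, and expand $(1+|\xi'|^2)^\ell=\sum_{|\alpha|\le\ell}c_\alpha(\xi')^{2\alpha}$. Then $v_\beta=\sum_{|\alpha|\le\ell}(\partial')^\alpha K_\alpha$, where $\widehat K_\alpha=c_\alpha(-\ii\xi')^\alpha(1+|\xi'|^2)^{-\ell}\,\widehat v_\beta$. Consequently
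\[
\norm{v_\beta}_{\mathcal Y_\ell}^2\le C\int\frac{(1+|\xi|^2)^s}{(1+|\xi'|^2)^\ell}|\widehat v_\beta|^2\,d\xi
\le C\int\Bigl(\frac{|\xi|}{|V^\top\xi|}\Bigr)^{2q}(1+|\xi|^2)^{s-\ell}|\widehat v_\beta|^2\,d\xi .
\]
If $r=k$, take $V=I$. The right side is then at most $C$ for every target.

If $r=2q+1<k$, draw $V$ from the rotation-invariant distribution. The ratio $|V^\top\xi|^2/|\xi|^2$ has the $\mathrm{Beta}(r/2,(k-r)/2)$ law. Its moment of order $-q$ is finite because $r/2>q$. The functions $v_\beta$ do not depend on $V$, so the sum over $\beta$ of the right sides has expectation at most $C$. Hence $\norm v_{\mathcal Y}\le C$ for some $V$.

\paragraph{Step 4: the error.}
Multiply $G_j$ by a cutoff that equals $1$ on $\Ball_1$ and is supported in $\Ball_{3/2}$. Set $g_j=G_j\circ\Phi_j^{-1}$, extended by zero. Since $\Phi_j$ is $O(\kappa^2)$-close to the identity in $C^{2s}$, we have $\norm{g_j}_{H^s}\le B_0$ and $\norm{A_j}_F\le B_0$ for a suitable $B_0$.

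Let $|y_0|\le2\kappa\tau$ and $0\le\theta\le1$. The maps $z\mapsto u(z,\chi(z)+\theta y_0)$ and $z\mapsto\Phi_j(z)+\theta Vb_j^\top y_0$ have derivative $I+O(\kappa)$ on $\Ball_1$, so composition with them is bounded on $L^2$. Taylor's formula in $y$, with integral remainder, gives
\[
\Bigl\|(F-f)(\cdot,\chi+y_0)-\sum_{|\beta|\le q}\frac{y_0^\beta}{\beta!}\bigl((LG)_\beta-v_\beta\bigr)\Bigr\|_{L^2(\Ball_1)}
\le C|y_0|^{q+1}\Bigl(\norm{f_0}_{H^s}+\sum_j\norm{g_j}_{H^s}\Bigr).
\]
This holds for all smooth $f_0$ and $g_j$ because $q+1\le s$, and it extends to $H^s$ by density. For our functions the sum on the left vanishes by \eqref{eq:system}. Integrating over $y_0$ and using \eqref{eq:slab} gives $\norm{F-f}_{L^2(P_\tau)}\le C(\kappa\tau)^{q+1}$.\hfill$\square$

\begin{remark}[Smoother targets]\label{rem:smoother}
If $\norm{f_0}_{H^{s+q}}\le1$, then each $v_\beta$ is bounded in $\mathcal Y_0\subset\mathcal Y_{|\beta|}$, and Step~3 is not needed. We may then take $r=1$, so $\binom{m+q}q$ heads suffice.
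\end{remark}

\section{Details for Theorem \ref{thm:rep}}\label{app:rep}

Only the lower bound remains. Fix $\sigma<\sigma'<1/2$. Let $\mathcal T$ be the set of $f_0\in C_c^\infty(U)$ with $\norm{f_0}_{H^s}\le1$ and $\norm{f_0}_{C^{s+\sigma}}\le1$.

Suppose the bound fails for $\mathcal T$. Then there are $\tau_n,\eps_n\to0$ and feature maps whose worst error over $\mathcal T$ is $o(\tau_n^q)$. Along a subsequence their matrices converge to some $A$. By Lemma~\ref{lem:compact}, every $f_0\in\mathcal T$ satisfies \eqref{eq:jets} with this same $A$ and some $g$ with $\norm{g_j}_{H^s}\le B$. We construct a target for which this is impossible. Constants may depend on everything fixed so far, but not on the large parameter $\lambda$ or on the packet index $l$.

\paragraph{Step 0: localization.}
Apply Lemma~\ref{lem:tilt} with $r=k$. The rank of $A_jD\varphi(u)$ is locally constant on a dense open set. So there is a closed ball $\Omega\subset U_A$ on which all these ranks are constant. After shrinking $\Omega$, the map $A_j\varphi$ is a diffeomorphism near $\Omega$ for each regular head. Each singular head has a smooth nonvanishing vector field $\Xi_j$ with $A_jD\varphi\,\Xi_j=0$. Choose a unit vector $e$ that is orthogonal to none of the $\Xi_j$ at the center of $\Omega$. Shrink $\Omega$ again and normalize so that $e\cdot\Xi_j\equiv1$. Write $b_j(u)$ for $b_j(D\psi(u))$.

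For each $u\in\Omega$ there are a unit vector $\xi$ and a polynomial $Q$ of degree at most $q$ such that
\begin{equation}\label{eq:blind}
Q(0)=1,\qquad Q(b_j(u)\xi)=0\quad\text{for all regular }j.
\end{equation}
The points at which $Q$ can be chosen with coefficients bounded by a given integer form a closed set. For some integer, this set meets the concentric ball of half the radius in a set $\Omega'$ of positive measure.

\paragraph{Step 1: the target.}
Let $\{u_l\}$ be a maximal $2\lambda^{-1/2}$-separated subset of $\Omega'$. It has at least $c\lambda^{k/2}$ points. The open balls $\Omega_l$ of radius $\lambda^{-1/2}$ about them are disjoint and lie in $\Omega$. Let $\xi_l,Q_l$ satisfy \eqref{eq:blind} at $u_l$, with the coefficient bound above.

Put $\mu=\lambda^{-\sigma'}$. Choose $t_l\in[0,3J]$ so that $\xi_l'=\xi_l+t_l\mu e$ satisfies
\begin{equation}\label{eq:shift}
|\xi'_l\cdot\Xi_j(u_l)|\ge\mu\qquad\text{for all singular }j.
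\end{equation}
This is possible because each head excludes an interval of length $2$. Fix a nonzero real $\vartheta\in C_c^\infty(\Ball_1)$, and set
\[
\Theta_l(u)=\vartheta\bigl(\sqrt\lambda(u-u_l)\bigr)e^{-\ii\lambda\xi_l'\cdot u},\qquad f_0=c_1\lambda^{-s-\sigma}\sum_l\operatorname{Re}\Theta_l .
\]
The derivatives of $f_0$ of order $p$ are $O(c_1\lambda^{p-s-\sigma})$. By interpolation, $f_0\in\mathcal T$ for a small constant $c_1$. For large $\lambda$ and every $l$,
\begin{equation}\label{eq:signal}
\Bigl|\int f_0\Theta_l\Bigr|\ge c_1\lambda^{-s-\sigma}\int(\operatorname{Re}\Theta_l)^2\ge c\,\lambda^{-s-\sigma-k/2}.
\end{equation}

Let $(A,g)$ match $f_0$. For a regular head, $G_j=g_j\circ A_j\varphi$ is bounded in $H^s(\Omega)$. By pigeonhole, there is an index $l$ with
\begin{equation}\label{eq:energy}
\norm{G_j}_{H^s(\Omega_l)}\le C\lambda^{-k/4}\qquad\text{for all regular }j.
\end{equation}
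Fix this $l$. Since $Q_l(0)=1$, a linear combination of the identities \eqref{eq:jets} gives
\[
f_0=\sum_jI_j,\qquad I_j(u)=\Bigl[Q_l\Bigl(\frac{C_j(u)\nabla}{\ii\lambda}\Bigr)g_j\Bigr]\bigl(A_j\varphi(u)\bigr).
\]
We estimate each $\int I_j\Theta_l$, using the variable $t=\sqrt\lambda(u-u_l)\in\Ball_1$.

\paragraph{Step 2: singular heads.}
Here $I_j$ is a finite sum of terms $a(u)\,(\partial^\alpha g_j)(A_j\varphi(u))$ with $|\alpha|\le q$, where $a$ has bounded derivatives of all orders. The second factor is bounded, continuous, and constant along the flow of $\Xi_j$. It is therefore annihilated, as a distribution, by $\Xi_j\cdot\nabla_t$.

That operator multiplies $e^{-\ii\lambda\xi_l'\cdot u}$ by $-\ii\varpi(t)$, where
\[
\varpi(t)=\sqrt\lambda\;\xi_l'\cdot\Xi_j(u_l+t/\sqrt\lambda).
\]
The derivatives of $\varpi$ of positive order are bounded, and $|\varpi(0)|\ge\lambda^{1/2-\sigma'}$ by \eqref{eq:shift}. So $1/\varpi$ and all its derivatives are $O(\lambda^{\sigma'-1/2})$ on $\Ball_1$. Each integration by parts along $\Xi_j\cdot\nabla_t$ gains this factor. Hence $\int I_j\Theta_l=O(\lambda^{-N})$ for every $N$.

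\paragraph{Step 3: regular heads.}
By the chain rule,
\[
I_j=\sum_{|\alpha|\le q}\bigl(a_\alpha+\lambda^{-1}a'_\alpha\bigr)(\ii\lambda)^{-|\alpha|}\partial^\alpha G_j,\qquad \sum_\alpha a_\alpha(u)\xi^\alpha=Q_l(b_j(u)\xi),
\]
where $a_\alpha$ and $a'_\alpha$ have bounded derivatives of all orders. Moving the derivatives off $G_j$ gives
\[
\int I_j\Theta_l=\int G_j(u)\,\widetilde\vartheta(t)\,e^{-\ii\lambda\xi_l'\cdot u}\,du,\qquad
\widetilde\vartheta(t)=Q_l(b_j(u)\xi_l')\,\vartheta(t)+O(\lambda^{-1/2}).
\]
Here $\widetilde\vartheta\in C_c^\infty(\Ball_1)$, and the error bound holds for all $t$-derivatives. By \eqref{eq:blind}, $\widetilde\vartheta$ and all its $t$-derivatives are $O(\mu)$.

Now integrate by parts repeatedly with $(\ii\lambda|\xi'_l|^2)^{-1}\xi_l'\cdot\nabla_u$. Stop each term when $s$ derivatives have fallen on $G_j$, or $2s$ derivatives on $\widetilde\vartheta$. A derivative on $G_j$ comes with a factor $\lambda^{-1}$, and a derivative on $\widetilde\vartheta$ with a factor $\lambda^{-1/2}$. So every term gains at least $\lambda^{-s}$. By Cauchy--Schwarz and \eqref{eq:energy},
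\[
\Bigl|\int I_j\Theta_l\Bigr|\le C\mu\,\lambda^{-s}\lambda^{-k/4}\norm{G_j}_{H^s(\Omega_l)}\le C\lambda^{-s-\sigma'-k/2}.
\]
Since $\sigma'>\sigma$, summing over the heads contradicts \eqref{eq:signal} for large $\lambda$.\hfill$\square$

\section{Details for Theorem \ref{thm:fix}}\label{app:fix}

The matrices now change with the target and may degenerate. The following lemma allows for this.

\begin{lemma}[Blow-up]\label{lem:blow}
Let $u_0\in U$, $f_*,\phi\in C_c^\infty(\R^k)$ and $\ell_n\to0$. Suppose that $(A^n,g^n)$ matches $f_0^n$, with $A^n\to A$ and $\norm{g^n_j}_{H^s}\le B$. Suppose also that on each bounded set of $t$, for all large $n$,
\[
(f_0^n-f_*)(u_0+\ell_nt)=\ell_n^{s-k/2}\phi(t).
\]
Then, with the convention $0/0=0$,
\[
\int_{\R^k}\frac{|\xi|^{2s}|\widehat\phi(\xi)|^2}{\Lambda_{A,D\psi(u_0)}(\xi)}\,d\xi<\infty .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling the outer functions.} Put $y_j^n=A_j^n\varphi(u_0)$. Let $p_j^n$ be the polynomial of degree at most $s-1$ for which $\partial^\alpha(g_j^n-p_j^n)$ has mean zero on the ball of radius $\ell_n$ about $y_j^n$, for all $|\alpha|\le s-1$. By Cauchy--Schwarz, the means of $\partial^\alpha g_j^n$ on this ball are $O(\ell_n^{-k/2})$. Downward induction on $|\alpha|$ gives $\partial^\alpha p_j^n(y_j^n)=O(\ell_n^{-k/2})$. Define
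\[
\gamma_j^n(t)=\ell_n^{k/2-s}\,(g_j^n-p_j^n)(y_j^n+\ell_nt).
\]
The derivatives of $\gamma_j^n$ of order $s$ have $L^2(\R^k)$ norm at most $B$. Those of lower order have mean zero on $\Ball_1$. By the Poincar\'e inequality, $\gamma_j^n$ is bounded in $H^s$ on every ball. Along a subsequence it converges locally in $C^q$ to a function $\gamma_j$ whose derivatives of order $s$ lie in $L^2(\R^k)$.

\emph{Step 2: the limiting equations.} Evaluate \eqref{eq:jets} at $u=u_0+\ell_nt$ and multiply by $\ell_n^{k/2-s+|\beta|}$. On bounded sets of $t$, for large $n$, this gives
\[
\sum_j\bigl[(C_j^n(u)\nabla)^\beta\gamma_j^n\bigr]\Bigl(A_j^n\frac{\varphi(u)-\varphi(u_0)}{\ell_n}\Bigr)-\mathbf 1_{\beta=0}\,\phi(t)=\ell_n^{k/2-s+|\beta|}\,\Pi_\beta^n(u),
\]
where
\[
\Pi_\beta^n(u)=\mathbf 1_{\beta=0}f_*(u)-\sum_j\bigl[(C_j^n(u)\nabla)^\beta p_j^n\bigr](A_j^n\varphi(u)).
\]
We have $\norm{\Pi_\beta^n}_{C^{s+1}(U)}=O(\ell_n^{-k/2})$. So the $t$-derivatives of order $s+1$ of the right side are $O(\ell_n)$. The left side converges locally uniformly to
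\begin{equation}\label{eq:limit}
\sum_j\bigl[(C_j(u_0)\nabla)^\beta\gamma_j\bigr](S_jt)-\mathbf 1_{\beta=0}\,\phi(t),\qquad S_j=A_jD\varphi(u_0).
\end{equation}
Hence \eqref{eq:limit} is a polynomial of degree at most $s$.

\emph{Step 3: Fourier transform.} For a regular head, put $\Gamma_j(t)=\gamma_j(S_jt)$ and $b_j=b_j(D\psi(u_0))$. Its term in \eqref{eq:limit} is $(b_j\nabla)^\beta\Gamma_j$. For a singular head, choose $0\ne e_j\in\ker S_j$. Its term is annihilated by $\partial_{e_j}$.

Let $|\alpha|=s$, and apply $\partial^\alpha\partial_1\prod_{j\text{ singular}}\partial_{e_j}$. This removes the polynomial and all singular terms. What remains is an identity between derivatives of the $L^2$ functions $\Gamma_{j\alpha}=\partial^\alpha\Gamma_j$ and $\partial^\alpha\phi$. Take Fourier transforms and divide by $\xi_1\prod_j(e_j\cdot\xi)$, which is nonzero almost everywhere. For almost every $\xi$,
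\[
\sum_{j\text{ regular}}(b_j\xi)^\beta\,\widehat\Gamma_{j\alpha}(\xi)=\mathbf 1_{\beta=0}\,(\ii\xi)^\alpha\widehat\phi(\xi),\qquad|\beta|\le q.
\]
Thus $(\ii\xi)^\alpha\widehat\phi=\sum_jQ(b_j\xi)\widehat\Gamma_{j\alpha}$ whenever $\deg Q\le q$ and $Q(0)=1$. By Cauchy--Schwarz,
\[
|\xi^\alpha\widehat\phi(\xi)|^2\le\Lambda_{A,D\psi(u_0)}(\xi)\sum_{j\text{ regular}}|\widehat\Gamma_{j\alpha}(\xi)|^2.
\]
Divide by $\Lambda$, sum over $|\alpha|=s$, and integrate.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:fix}(b).}
Let $\mathcal K_B$ be the set of $f_0\in H^s$ that are matched by some $(A,g)$ with $\norm{A_j}_F\le B$ and $\norm{g_j}_{H^s}\le B$. This set is closed, because bounded sequences of matrices and outer functions have convergent subsequences, the latter weakly and locally in $C^q$.

Suppose that $\mathcal K_B$ has interior. Then it contains a ball of some radius $\varrho$ about some $f_*\in C_c^\infty(\R^k)$. Choose a nonzero radial $\phi\in C_c^\infty(\Ball_1)$ with $\norm\phi_{H^s}\le\varrho$. Let $u_1,u_2,\dots$ be distinct points that are dense in $U$. Choose $\ell_n\le1/n$ so that $u_1,\dots,u_n$ are more than $n\ell_n$ apart, and set
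\[
f_0^n=f_*+\sum_{l\le n}2^{-l}\,\ell_n^{s-k/2}\,\phi\Bigl(\frac{\cdot-u_l}{\ell_n}\Bigr).
\]
The rescaling does not increase the $H^s$ norm, so $f_0^n\in\mathcal K_B$. Let $(A^n,g^n)$ match $f_0^n$ with budget $B$, and pass to a subsequence with $A^n\to A$.

Apply Lemma~\ref{lem:tilt} to this $A$ with $r=\min(k,3)$, and choose $l$ with $u_l\in U_A$. Lemma~\ref{lem:blow} applies at $u_l$ with the bump $2^{-l}\phi$. Since $\widehat\phi$ is radial and nonzero, and $\Lambda$ is homogeneous of degree zero, polar coordinates give
\[
\int_{S^{k-1}}\frac{d\xi}{\Lambda_{A,D\psi(u_l)}(\xi)}<\infty .
\]
This contradicts Lemma~\ref{lem:tilt}(ii).

So each $\mathcal K_B$ is closed and nowhere dense. By Baire's theorem, $H^s\setminus\bigcup_{B\in\mathbb N}\mathcal K_B$ is a dense $G_\delta$ set. Suppose the stated floor failed for a member $f_0$ of this set and some $B$. Then there would be $\tau_n,\eps_n\to0$ and $F_n\in\F^J_{B,\eps_n}$ with error $o(\tau_n^q)$. After passing to a subsequence with convergent matrices, Lemma~\ref{lem:compact} would give $f_0\in\mathcal K_B$, a contradiction.\hfill$\square$

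\end{document}
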